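# Conservation Laws for Multicast Packet Duplication: Additive, Submodular, and Fractionally Subadditive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicast services in distributed cloud networks rely on packet duplication, which breaks ordinary flow conservation. Cai, Llorca, Tulino, and Molisch label each packet with its remaining destinations and impose one balance law for each of the $D$ destinations. Their law is the simplest of many, since every subadditive function of the label yields a valid one. In this paper, we ask which of these laws are needed to determine the capacity region. We measure a class of laws by the worst-case factor, over directed networks of any size, by which it overestimates the region. We show that all submodular laws together barely improve on the per-destination law. The factor is $\Omega(D/\log D)$, against $D$, when several sources share a service, and $\Omega(\sqrt{D/\log D})$, against $O(\sqrt D)$, with one source per service. The fractionally subadditive laws reduce the factor to $\Theta(\log^2 D)$ in both settings. The upper bounds hold for arbitrary service chains, and the lower bounds need no processing.

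## I. Introduction

Applications such as multi-user conferencing and vehicle coordination send a stream through a chain of functions and deliver the result to many users. Duplicating packets inside the network lets these users share transmission and processing resources. To control such traffic in a distributed manner, Cai *et al.* [1] give each packet a *duplication status*, the set of destinations it must still reach. They also formulate a *generalized flow conservation and duplication law*: for every destination, the traffic addressed to it is balanced at every node.

For unicast traffic, flow conservation and the capacity constraints determine the capacity region. The law of [1], read as a condition on flow rates, does not. For example, it allows packets of statuses $\{1\}$ and $\{2\}$ to enter a node and a single packet of status $\{1,2\}$ to leave. The exact characterization in [1, Theorem 1], on which the control policy rests, uses additional variables for all the ways of splitting a status. So does the conservation law in the extended version [2].

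This particular defect is removed by a further law, stating that a node never reduces the number of packets. Two questions follow:

- whether the natural laws of this kind, imposed for all subsets of destinations, come close to the capacity region;
- if they do not, which laws do.

For the first question, the closest line of research concerns relaxations of the directed Steiner tree problem. With one source and no processing, the per-destination law describes the network coding capacity [5], and its error is the integrality gap of the flow relaxation [6]. This gap is $\Omega(\sqrt D)$ [7] and can be polynomial in the network size [8]. The fractional solutions in [7], [8] merge many packets into one, so they already violate the packet-count law. Constraints that prevent flows from rejoining appear in the common-flow relaxations of [9]. Recently, [10] showed that no polynomial-size linear program achieves a subpolynomial ratio. Bounds on size do not answer our question, because we allow $2^D$ variables per link and any number of constraints, which is enough for an exact description.

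For the second question, the classical rounding methods lose $\log D$ times either the logarithm of a group size [11] or the depth of the network [12]. Neither quantity is bounded in terms of $D$. A related rounding theorem [14] treats solutions in which each destination uses all or none of the flow on each link. A gap of $\Omega(\log^2 D)$ is known for group Steiner trees [13].

In this work, we identify conservation laws with set functions and order them by the hierarchy used for valuations in combinatorial auctions [15], [16]. Our contributions, collected in Table I, are the following:

- We construct explicit networks in which a flow obeys **every** submodular law and exceeds capacity by a factor $\Omega(D/\log D)$, or $\Omega(\sqrt{D/\log D})$ with a single source (Theorem 2).
- We prove that the fractionally subadditive laws determine the capacity region within $(1+\ln D)(1+2\ln D)$, regardless of network size, depth, and service chains (Theorem 3).
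- We show that this order is optimal, by adapting the instance of [13] (Theorem 4).

**Table I.** Worst-case overestimate of the capacity region. The first and last rows are baselines, from Theorem 1 and [7].

| Laws imposed | Any number of sources | One source per service |
|---|---|---|
| Additive (the law of [1]) | $D$ | $\Theta(\sqrt D)$ |
| Submodular | $\Omega(D/\log D)$, at most $D$ | $\Omega(\sqrt{D/\log D})$, $O(\sqrt D)$ |
| Fractionally subadditive | $\Theta(\log^2 D)$ | $\Theta(\log^2 D)$ |
| Subadditive | $1$ | $1$ |

## II. System Model

### A. Cloud Network and Service Chain

We use the model of [1]. The cloud network is a finite directed graph with processing capacities $C_i$ and transmission capacities $C_{ij}$. A service consists of $M-1$ functions and a set of $D$ destinations. Its $m$-th function has scaling factor $\xi^{(m)}>0$ and workload $r^{(m)}$.

Each service has a layered graph [4], with a vertex $(i,m)$ for every node $i$ and stage $m$. We measure stage-$m$ flow in units of $\sigma_m=\prod_{l<m}\xi^{(l)}$. A unit flow on the arc $(i,m)\to(j,m)$ then consumes $\sigma_m$ of $C_{ij}$, and a unit flow on $(i,m)\to(i,m+1)$ consumes $\sigma_m r^{(m)}$ of $C_i$. The destinations are vertices $d_1,\dots,d_D$ of the last layer.

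Services interact only through the capacities. Sums over vertices or arcs range over all layered graphs unless a service is fixed. When $M=1$, the layered graph is the network itself.

### B. Duplication Status

A status is a nonempty set $S\subseteq[D]=\{1,\dots,D\}$. An efficient duplication [1] replaces a packet by two copies whose statuses partition $S$.

Let $\lambda_v^S$ be the exogenous arrival rate of status $S$ at vertex $v$. A *flow* consists of rates $f_e^S\ge0$ on the arcs and a nonnegative delivery rate of status $\{k\}$ at each $d_k$. We put $f_e=\sum_S f_e^S$. Let $\mathrm{in}_v(S)$ be the total rate of status $S$ entering $v$, including arrivals. Let $\mathrm{out}_v(S)$ be the total rate leaving $v$, including deliveries.

## III. Conservation Laws

**Definition 1 (Law).** A law is a function $\varphi:2^{[D]}\to\mathbb R$ with $\varphi(\emptyset)=0$. A flow *obeys* $\varphi$ if, at every vertex $v$,
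$$\sum_S\varphi(S)\,\mathrm{in}_v(S)\le\sum_S\varphi(S)\,\mathrm{out}_v(S).\tag{1}$$

A *fractional partition* of $S$ is a family of weights $x_T\ge0$, on nonempty sets $T\subseteq S$, such that $\sum_{T\ni k}x_T=1$ for each $k\in S$. We consider four classes of laws.

1) *Additive* ($\mathsf{AD}$): $\varphi(S)=\sum_{k\in S}w_k$ with real $w_k$. Imposing these laws is equivalent to imposing the law of [1] in its equality form.

2) *Submodular* ($\mathsf{SM}$): $\varphi(S\cup T)+\varphi(S\cap T)\le\varphi(S)+\varphi(T)$. For every nonempty $R$, this class contains $\mathbb I\{S\cap R\ne\emptyset\}$ and $-\mathbb I\{R\subseteq S\}$. These laws say that the rate of packets addressed to some member of $R$ cannot fall, and that the rate addressed to all of $R$ cannot rise. The class also contains all matroid rank functions and all concave functions of $|S|$ that vanish at zero.

3) *Fractionally subadditive* ($\mathsf{FS}$): $\varphi(S)\le\sum_Tx_T\varphi(T)$ for every fractional partition $x$ of $S$.

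4) *Subadditive* ($\mathsf{SA}$): $\varphi(S\cup T)\le\varphi(S)+\varphi(T)$ for disjoint $S,T$. These are exactly the laws that every efficient duplication obeys.

It is standard that $\mathsf{AD}\subseteq\mathsf{SM}\subseteq\mathsf{FS}\subseteq\mathsf{SA}$. For the middle inclusion, set $w_k=\varphi(S\cap[k])-\varphi(S\cap[k-1])$ for $k\in S$. Submodularity gives $\sum_{k\in T}w_k\le\varphi(T)$ for $T\subseteq S$, with equality at $T=S$. Multiplying by $x_T$ and summing proves the inclusion.

## IV. Capacity Region

The copies of a delivered packet traverse a subgraph that contains a tree from its origin to its destinations. Conversely, any such tree can be followed by successive duplications. As in [3], [4], the *capacity region* $\Lambda$ is therefore the set of arrival vectors for which every $\lambda_v^S$ can be divided among trees that are rooted at $v$ and reach all $d_k$, $k\in S$, without exceeding any capacity.

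For a class $\mathcal C$ of laws, let $\Lambda_{\mathcal C}$ be the set of arrival vectors admitting a flow that respects the capacities and obeys all of $\mathcal C$.

**Definition 2 (Gap).** $\Gamma_{\mathcal C}(D)$ is the least $\gamma$ such that $\Lambda_{\mathcal C}\subseteq\gamma\Lambda$ for all cloud networks and all sets of services with $D$ destinations each. $\Gamma^1_{\mathcal C}(D)$ is defined likewise, for arrival vectors in which each service has one source and all arrivals have status $[D]$.

Clearly $\Gamma^1_{\mathcal C}\le\Gamma_{\mathcal C}$, and neither gap increases when $\mathcal C$ is enlarged.

### A. Resource Prices

Assign a nonnegative price to each link and processor. Let $\ell_e$ be the resulting price of a unit flow on arc $e$, and let $\mathrm{Cap}$ be the total price of all capacities. Let $Y_v(S)\in[0,\infty]$ be the least price of a tree from $v$ to the destinations in $S$. By linear programming duality, $\boldsymbol\lambda\in\gamma\Lambda$ if and only if
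$$\sum_{v,S}\lambda_v^S\,Y_v(S)\le\gamma\,\mathrm{Cap}\quad\text{for all prices},\tag{2}$$
where $0\cdot\infty=0$.

Each $Y_v$ is monotone and subadditive. Moreover, $Y_{d_k}(\{k\})=0$, and $Y_u\le Y_v+\ell_e$ for every arc $e=(u,v)$. We call a finite, monotone member of $\mathsf{SA}$ a *cost function*.

**Lemma 1.** Let a flow obey $\mathcal C$. Suppose that the laws $\varphi_v\in\mathcal C$ satisfy $\varphi_{d_k}(\{k\})=0$ for all $k$, and $\varphi_u\le\varphi_v+\ell_e$ for all arcs $e=(u,v)$. Then, for each service,
$$\sum_{v,S}\lambda_v^S\varphi_v(S)\le\sum_e\ell_ef_e .$$

*Proof:* Apply (1) at $v$ with $\varphi_v$, and sum over $v$. The delivery terms vanish. Each $f_e^S$, with $e=(u,v)$, remains on the right with coefficient $\varphi_u(S)-\varphi_v(S)\le\ell_e$. ∎

**Lemma 2.** Suppose that a map $\Phi$ from cost functions to $\mathcal C$ satisfies:

(a) $Y/\gamma\le\Phi[Y]\le Y$;

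(b) if $Y\le Y'+\ell$ for a constant $\ell\ge0$, then $\Phi[Y]\le\Phi[Y']+\ell$.

Then $\Gamma_{\mathcal C}(D)\le\gamma$.

*Proof:* For finite $L>0$, each $\min\{Y_v,L\}$ is a cost function, and Lemma 1 applies to $\varphi_v=\Phi[\min\{Y_v,L\}]$. Since $\sum_e\ell_ef_e\le\mathrm{Cap}$, we obtain $\sum_{v,S}\lambda_v^S\min\{Y_v(S),L\}\le\gamma\,\mathrm{Cap}$. Letting $L\to\infty$ gives (2). ∎

We also use the usual greedy covering bound. For a cost function $Y$ and a nonempty set $U$, define
$$\theta_Y(U)=\min_{\emptyset\ne T\subseteq U}Y(T)/|T| .$$

**Lemma 3.** If $b$ is nonincreasing and $\theta_Y(U)\le b(|U|)$ for all nonempty $U\subseteq S$, then $Y(S)\le\sum_{m=1}^{|S|}b(m)$.

*Proof:* Starting from $U=S$, repeatedly remove a minimizing set $T$. Its cost is at most $|T|\,b(|U|)\le\sum_{m=|U|-|T|+1}^{|U|}b(m)$. Add these bounds and use subadditivity. ∎

### B. Additive and Subadditive Laws

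The next theorem supplies the baselines. Its proof uses standard duality and density arguments (cf. [6], [17]), and we claim no novelty for it.

**Theorem 1.** We have $\Lambda_{\mathsf{SA}}=\Lambda$, $\ \Gamma_{\mathsf{AD}}(D)=D$, and $\Gamma^1_{\mathsf{AD}}(D)\le8\sqrt D$.

*Proof:* Label each arc of a tree by the destinations served through it. At every vertex, the outgoing statuses partition the incoming one, so $\Lambda\subseteq\Lambda_{\mathsf{SA}}$. Lemma 2 with $\Phi[Y]=Y$ gives the converse.

Lemma 2 with $\Phi[Y](S)=\frac1D\sum_{k\in S}Y(\{k\})$ gives $\Gamma_{\mathsf{AD}}\le D$. For equality, take $D$ sources, each of rate one and status $[D]$, and links of unit capacity. Source $k$ is linked to every destination except $d_k$, and to a node $u$. Node $u$ is linked only to $u'$, which is linked to all destinations. The additive laws allow $u$ to receive the $D$ singleton statuses and emit one unit of status $[D]$. However, every tree uses $(u,u')$, so the total supportable rate is at most one.

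For the last claim, fix a service with source $s$ and rate $\lambda>0$, and put $c=\lambda^{-1}\sum_e\ell_ef_e$. The function $Y_s$ is finite because $\Lambda_{\mathsf{AD}}\subseteq D\Lambda$. Fix a nonempty $U$, and write $m=|U|$ and $\theta=\theta_{Y_s}(U)$. With $t_v$ the distance from $s$ to $v$, define
$$b_v=\big[\theta-2t_v/\sqrt m\big]^+,\qquad\varphi_v(S)=\sum_{k\in S\cap U}\min\{b_v,\,2Y_v(\{k\})\}.$$

Let $N_v=\{k\in U:2Y_v(\{k\})<b_v\}$. If $N_v\neq\emptyset$, then $t_v<\theta\sqrt m/2$ and
$$\theta|N_v|\le Y_s(N_v)\le t_v+\theta|N_v|/2 .$$
Hence $|N_v|\le\sqrt m$.

For an arc $e=(u,v)$, each $k\in N_v$ contributes at most $2\ell_e$ to $\varphi_u(S)-\varphi_v(S)$, and each other $k\in U$ at most $2\ell_e/\sqrt m$. Lemma 1 thus applies to $\varphi_v/(4\sqrt m)$. Since $\varphi_s([D])=\theta m$, it gives $\theta\le4c/\sqrt m$. Lemma 3 now yields $Y_s([D])\le8\sqrt D\,c$. Multiplying by $\lambda$ and summing over services proves (2). ∎

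## V. Submodular Laws

In this section, we show that the submodular laws improve on the additive ones by at most a logarithmic factor in the worst case.

**Theorem 2.** Let $x=D/(16+8\ln D)$. Then
$$\Gamma_{\mathsf{SM}}(D)\ge\tfrac12\lfloor x\rfloor,\qquad\Gamma^1_{\mathsf{SM}}(D)\ge\tfrac12\lfloor\sqrt x\rfloor .$$
Both bounds hold on acyclic networks with one service, no processing, and arrivals of status $[D]$ only.

As in [7] and [8, Lemma 3.1], a typical entry point of the network will have a small *core* of destinations, and each priced link reachable from it will serve only one destination outside that core. The new task is to make the flow on those links serve many destinations at once without violating any submodular law. The proof occupies the rest of the section.

### A. An Undetectable Exchange

The basic step is an instance of the supermodular ordering of random vectors [18].

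**Lemma 4.** Let $B_1,\dots,B_j$ be disjoint sets of size $h\ge2$. Form $I$ by including each whole set independently with probability $1-1/h$. Form $O$ from $\bigcup_iB_i$ by deleting one uniformly random element of each $B_i$, independently. Then $\mathbb E\,\varphi(I)\le\mathbb E\,\varphi(O)$ for every $\varphi\in\mathsf{SM}$.

*Proof:* Switch from the first rule to the second for one set $B$ at a time. Condition on the contribution $Z$ of the other sets. The function $\psi(T)=\varphi(Z\cup T)-\varphi(Z)$ is submodular on subsets of $B$, hence fractionally subadditive. The sets $B\setminus\{k\}$, with weights $1/(h-1)$, form a fractional partition of $B$. Therefore
$$\frac{h-1}{h}\,\psi(B)\le\frac1h\sum_{k\in B}\psi(B\setminus\{k\}),$$
so the switch does not decrease the expectation. ∎

For example, the submodular laws allow a node to turn the statuses $\{1,2\},\{3,4\},\{1,2,3,4\}$ into $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$, all at equal rates. No sequence of duplications does this.

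### B. Network Construction

Fix an integer $n$ with $2\le n\le D/2$. We generate a random route backward from the destinations, and take the network to be the union of all its outcomes.

Let $K_1,\dots,K_n$ be independent positive integers with $\mathbb P(K_i\ge h)=1/h$ for $h\ge1$. Define
$$j_h=|\{i:K_i\ge h\}|,\qquad u_h=\sum_{i=1}^n\min\{h,K_i+1\},$$
$$\tau=\min\{h\ge1:\ j_h\le1\ \text{ or }\ u_{h+1}>D/2\}.$$
Since $u_1=n$ and $u_{h+1}=u_h+j_h$, we have $\tau\le u_\tau\le D/2$.

Independently, order $[D]$ uniformly at random. We grow $n$ disjoint *blocks*, always taking the next unused destination in this order. At level $1$, each block $B_i^1$ receives one destination. At level $h=2,\dots,\tau$, each block with $K_i\ge h-1$ receives one more, in increasing order of $i$. The resulting blocks satisfy $|B_i^h|=\min\{h,K_i+1\}$. For $1\le h\le\tau$, put
$$V_h=(h;B_1^h,\dots,B_n^h),\qquad P_h=\bigcup_{i:K_i\ge h}B_i^h .$$
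Also put $V_0=(0;B_1^1,\dots,B_n^1)$ and $P_0=P_1$.

If $j_\tau\ge1$, define an *entry* $A$ that records only $\tau$ and the indexed blocks $B_i^\tau$ with $K_i<\tau$. The union of these blocks is its *core* $Q_A$. The route is
$$A\to V_\tau\to V_{\tau-1}\to\cdots\to V_1\to V_0 ,$$
and the link entering $V_h$ carries status $P_h$. If $j_\tau=0$, then $P_\tau=\emptyset$ and the route starts at $V_\tau$. We call $V_1\to V_0$ an *exit link*.

The network contains all nodes and links that occur with positive probability. Let $f_e^S$ be the probability that the route uses $e$ with status $S$. Each level-$0$ node splits its inflow into singletons and sends them over direct links to the corresponding destinations.

A possible entry $a$ determines the values $\tau_a$ and $j_a$ of $\tau$ and $j_\tau$. It receives packets of status $[D]$ at rate
$$\lambda_a=\frac{p_a}{D-|Q_a|},\qquad\text{where }\ p_a=\tau_a\,j_a\,\mathbb P(A=a).$$
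For each $k\in Q_a$, it also sends status $\{k\}$ at rate $\lambda_a$ over a direct link to $d_k$. Since $|Q_a|\le D/2$,
$$p_a/D\le\lambda_a\le2p_a/D.\tag{3}$$

Each destination delivers all its inflow. Finally, the capacity of every link is set equal to its total flow.

### C. Verification of the Laws

**Lemma 5.** This flow obeys every submodular law.

*Proof:* At level-$1$ nodes and at destinations, inflow equals outflow. Level-$0$ nodes perform ordinary duplications.

Consider an entry $a$. Given $A=a$, the set $P_\tau$ is a uniformly random subset of $[D]\setminus Q_a$ of size $\tau_aj_a$. Thus traffic addressed to any $k\notin Q_a$ leaves $a$ at rate $\lambda_a$. The same holds for $k\in Q_a$ by construction. The outflow is therefore $\lambda_a$ times a fractional partition of $[D]$, and (1) follows from $\mathsf{SM}\subseteq\mathsf{FS}$.

Now consider $v=(h;B_1,\dots,B_n)$ with $h\ge2$. Let $\mathcal E$ be the event that $\tau\ge h$ and $V_h=v$. Because $\varphi(\emptyset)=0$, inequality (1) at $v$ is equivalent to
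$$\mathbb E[\varphi(P_h)\mid\mathcal E]\le\mathbb E[\varphi(P_{h-1})\mid\mathcal E].\tag{4}$$

Call a block *full* if it has size $h$, that is, if $K_i\ge h-1$. The event $\mathcal E$ involves the $K_i$ only through the values $\min\{K_i,h-1\}$, and $v$ fixes these values. Given $\mathcal E$, the full blocks therefore have $K_i\ge h$ independently, each with probability $(h-1)/h$. So $P_h$ is distributed as the set $I$ of Lemma 4, applied to the full blocks.

Given $\mathcal E$, all orders of insertion within the blocks are also equally likely. The set $P_{h-1}$ is the union of the full blocks, each without its last inserted element. It is therefore distributed as $O$, and Lemma 4 proves (4). ∎

### D. Gap Analysis

Define $\pi_a=|Q_a|$ if $j_a=1$, and $\pi_a=D$ if $j_a\ge2$. The next lemma uses size-biasing, in the manner of [19].

**Lemma 6.** We have $\sum_ap_a=n$ and $\sum_ap_a\pi_a\le n^2D/(2x)$.

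*Proof:* Let $F$ be either $1$ or $\pi_A$, with $F=0$ when $j_\tau=0$. Let $\mathbb E^*$ denote expectation when $K_1$ is replaced by $\infty$. The variable $F\,\mathbb I\{\tau=h\}$ is a symmetric function of the values $\min\{K_i,h\}$. Consequently,
$$\begin{aligned}
\mathbb E[\tau j_\tau F]&=n\sum_h h\,\mathbb E\big[F\,\mathbb I\{\tau=h,\ K_1\ge h\}\big]\\
&=n\sum_h h\,\mathbb P(K_1\ge h)\,\mathbb E^*\big[F\,\mathbb I\{\tau=h\}\big]=n\,\mathbb E^*F.
\end{aligned}\tag{5}$$
When $K_1=\infty$, we always have $j_\tau\ge1$. The first choice of $F$ thus gives $\sum_ap_a=n$.

For the second choice, let $X=\sum_{i=2}^n\min\{K_i+1,D\}$. Then
$$\mathbb E^*X=(n-1)\Big(1+\sum_{h=1}^{D-1}\frac1h\Big)\le n(2+\ln D)=\frac{nD}{8x}.$$

Suppose $K_1=\infty$. If $j_\tau=1$, then $\pi_A=|Q_A|=X$. If $j_\tau\ge2$, the process stopped because $u_{\tau+1}>D/2$. In that case the first term of the sum $u_{\tau+1}$ equals another of its terms, and $\tau+1\le D$, so $u_{\tau+1}\le2X$. This gives $\pi_A=D<4X$. In both cases $\pi_A\le4X$, and (5) completes the proof. ∎

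*Proof of Theorem 2:* We will take $n=\lfloor x\rfloor$ or $n=\lfloor\sqrt x\rfloor$. The claims are trivial if $n<2$. Otherwise $2\le n\le D/2$, as required.

Give each exit link price one and all other links price zero. Every route contains exactly one exit link, so $\mathrm{Cap}=1$.

Along any link between consecutive levels, each block is replaced by a subset of itself. Hence an exit link reachable from $a$ leads to at most $j_a$ destinations outside $Q_a$. If $j_a=1$, a tree from $a$ needs a separate exit link for every destination outside $Q_a$. It follows that $Y_a([D])\ge D-\pi_a\ge0$ for every entry.

*1) Several sources:* Let the entries be the sources, and take $n=\lfloor x\rfloor$. By (3) and Lemma 6,
$$\sum_a\lambda_aY_a([D])\ge\frac1D\sum_ap_a(D-\pi_a)\ge n-\frac{n^2}{2x}\ge\frac n2 .$$
Lemma 5 and (2) give $\Gamma_{\mathsf{SM}}\ge n/2$.

*2) One source:* Take $n=\lfloor\sqrt x\rfloor$. Move all arrivals to a new source $s$, of rate $\lambda=\sum_a\lambda_a\ge n/D$. Add links $s\to a$ of capacity $\lambda_a$ and price $\pi_a$, carrying status $[D]$ at full rate. The flow still obeys $\mathsf{SM}$, and
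$$\mathrm{Cap}=1+\sum_a\lambda_a\pi_a\le1+n^2/x\le2 .$$

A tree from $s$ that uses an entry with $j_a\ge2$ costs at least $D$. In any other tree, the link to each entry pays one unit per destination in its core. Each exit link pays for at most one destination outside the core of its ancestor entry. Every destination is paid for in one of these ways, so $Y_s([D])\ge D$.

Thus $\lambda Y_s([D])\ge n$, and (2) gives $\Gamma^1_{\mathsf{SM}}\ge n/2$. ∎

## VI. Fractionally Subadditive Laws

### A. Upper Bound

A single cost function is within a factor $O(\log D)$ of a fractionally subadditive function [20]. This is not enough for Lemma 2, which also requires the approximations at adjacent vertices to stay close. We obtain that property at the expense of a second logarithm.

**Theorem 3.** For all cloud networks and all service chains with $D$ destinations,
$$\Lambda\subseteq\Lambda_{\mathsf{FS}}\subseteq(1+\ln D)(1+2\ln D)\,\Lambda .$$

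The proof uses a second moment, as in [11]. The difference is that we charge the growth of the second moment to the decrease in status size, so that the depth of the network plays no role.

*Proof:* The first inclusion follows from Theorem 1. For the second, we construct the map required by Lemma 2.

A *probe* of a nonempty set $S$ is a random vector $W\in\mathbb R_+^D$ that takes finitely many values, vanishes outside $S$, and satisfies
$$\mathbb EW_k=1\ \ (k\in S),\qquad\sum_k\mathbb EW_k^2\le|S|(1+2\ln|S|).\tag{6}$$
For a cost function $Y$, set $\Psi(\emptyset)=0$ and
$$\Psi(S)=\inf_{\text{probes }W\text{ of }S}\mathbb E\,Y(\operatorname{supp}W),\qquad\Phi[Y](S)=\max_{U\subseteq S}\Psi(U).$$
The set of probes does not depend on $Y$, so property (b) of Lemma 2 holds. The indicator vector of $U$ is a probe of $U$, so $\Phi[Y]\le Y$. Two properties remain to be checked.

*1) Fractional subadditivity:* Let $(x_T)$ be a fractional partition of $S$, and fix a probe $W^T$ of each $T$. Note that $x_T\le1$ and $\sum_Tx_T|T|=|S|$. We select sets in two independent rounds:

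- select exactly one set, choosing $T$ with probability $x_T|T|/|S|$;
- select each $T$ independently with probability $x_T(1-|T|/|S|)$.

Each $T$ is selected $x_T$ times in expectation. For every selection, draw an independent copy of the corresponding probe, and let $W$ be the sum of these copies. Then $\mathbb EW_k=1$ for $k\in S$.

Let $N_k$ count the selections containing $k\in S$. It is a sum of independent Bernoulli variables with total mean one. The variable from the first round has mean $\alpha_k=\sum_{T\ni k}x_T|T|/|S|$. Hence
$$\mathbb E[N_k(N_k-1)]\le1-\alpha_k^2\le2(1-\alpha_k)=2\sum_{T\ni k}x_T\Big(1-\frac{|T|}{|S|}\Big).$$

Given the selections, the copies are independent, and those whose sets contain $k$ have mean one in coordinate $k$. Therefore
$$\mathbb EW_k^2=\sum_Tx_T\,\mathbb E(W_k^T)^2+\mathbb E[N_k(N_k-1)].$$
Summing over $k$, and using $1-y\le-\ln y$, gives
$$\sum_k\mathbb EW_k^2\le\sum_Tx_T|T|\Big[1+2\ln|T|+2\Big(1-\frac{|T|}{|S|}\Big)\Big]\le|S|(1+2\ln|S|).$$

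So $W$ is a probe of $S$. Since $Y$ is monotone and subadditive,
$$\mathbb E\,Y(\operatorname{supp}W)\le\sum_Tx_T\,\mathbb E\,Y(\operatorname{supp}W^T).$$
Taking infima shows that $\Psi\in\mathsf{FS}$.

For $U\subseteq S$, the nonempty sets $T\cap U$, with weights $x_T$, form a fractional partition of $U$. Thus
$$\Psi(U)\le\sum_Tx_T\Psi(T\cap U)\le\sum_Tx_T\Phi[Y](T).$$
Maximizing over $U$ proves $\Phi[Y]\in\mathsf{FS}$.

*2) Approximation:* Let $W$ be a probe of a nonempty $U\subseteq S$. By the Cauchy–Schwarz inequality and (6),
$$|U|^2=\Big(\mathbb E\sum_kW_k\Big)^2\le\mathbb E|\operatorname{supp}W|\cdot|U|(1+2\ln D).$$
Also $Y(\operatorname{supp}W)\ge\theta_Y(U)\,|\operatorname{supp}W|$. It follows that
$$\Phi[Y](S)\ge\Psi(U)\ge\frac{|U|\,\theta_Y(U)}{1+2\ln D}.$$
Lemma 3, with $b(m)=(1+2\ln D)\,\Phi[Y](S)/m$, now gives
$$Y(S)\le(1+\ln D)(1+2\ln D)\,\Phi[Y](S).$$
This establishes property (a), and Lemma 2 applies. ∎

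### B. Lower Bound

The network below is the random tree of Halperin *et al.* [13], with a larger degree. We check that it carries a flow obeying $\mathsf{FS}$, and give the cost estimate in full for these parameters.

**Theorem 4.** For all sufficiently large $D$,
$$\Gamma^1_{\mathsf{FS}}(D)\ge\lfloor\log_8D\rfloor^2/32 .$$
Consequently, both $\Gamma_{\mathsf{FS}}(D)$ and $\Gamma^1_{\mathsf{FS}}(D)$ are $\Theta(\log^2D)$.

*Proof:* Let $H=\lfloor\log_8D\rfloor$ and $\Delta=4^H$. Take the complete $\Delta$-ary tree of depth $H$, directed away from its root $s$, which is a source of rate one. Set $S_s=[D]$. Each child $c$ of a node $v$ obtains $S_c$ by retaining each element of $S_v$ independently with probability $1/2$. Links entering depth $h$ have price $2^{-h}$. Each leaf $v$ has links of price zero to all $d_k$ with $k\in S_v$.

*1) A flow obeying the laws:* For an internal node $v$ and $k\in S_v$, let $N_{v,k}$ be the number of children that retain $k$. By Hoeffding's inequality, all these numbers are at least $(1-1/H)\Delta/2$, except with probability at most $D\Delta^He^{-\Delta/(2H^2)}=o(1)$.

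On this event, put $w=2/((1-1/H)\Delta)$. For each unit of status $S\subseteq S_v$ entering $v$, send $w$ units to every child $c$. Distribute their statuses as a random set that contains each $k\in S\cap S_c$ independently with probability $1/(wN_{v,k})\le1$. Discard empty statuses. This replaces $S$ by a fractional partition of $S$. Leaves split their inflow into singletons. The flow therefore obeys $\mathsf{FS}$.

The total flow entering depth $h$ is at most $(w\Delta)^h\le4\cdot2^h$. Setting capacities equal to flows gives $\mathrm{Cap}\le4H$.

*2) No cheap tree:* Fix a nonempty union $\mathcal T$ of root-to-leaf paths, with $n_h$ nodes at depth $h$ and price $\sum_{h=1}^Hn_h2^{-h}\le H^3/8$. For $v\in\mathcal T$, let $e^{-z_v}$ be the probability that an element of $S_v$ survives at no leaf of $\mathcal T$ below $v$. Then $z_v=\infty$ at leaves. At any other node, summing over its children in $\mathcal T$,
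$$z_v=\sum_cg(z_c),\qquad g(z)=-\ln\frac{1+e^{-z}}2\le\frac{2z}{4+z}.$$
The inequality holds because both sides vanish at zero and their derivatives satisfy $1/(1+e^z)\le1/(2+z+z^2/8)$.

Let $Z_h$ be the sum of the $z_v$ at depth $h$. Concavity of $2z/(4+z)$ gives
$$\frac1{Z_{h-1}}\ge\frac2{Z_h}+\frac1{2n_h},$$
where $1/Z_H=0$. Iterating and applying the Cauchy–Schwarz inequality,
$$\frac1{Z_0}\ge\frac14\sum_{h=1}^H\frac{2^h}{n_h}\ge\frac{H^2}{4\sum_{h=1}^Hn_h2^{-h}}\ge\frac2H .$$

So $\mathcal T$ misses each destination, independently, with probability at least $e^{-H/2}\ge2^{-H}$. Since $D\ge8^H$, it reaches all of them with probability at most $\exp(-4^H)$.

Such a tree has at most $2^HH^3/8$ leaves, chosen among $4^{H^2}$. There are therefore at most $\exp(2^HH^5)$ choices of $\mathcal T$. By the union bound, $Y_s([D])>H^3/8$ with probability $1-o(1)$.

For large $D$, some outcome has both properties. By (2), its gap is at least $(H^3/8)/(4H)=H^2/32$. ∎

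**Remark 1.** A fractional partition describes the rates produced by an erasure code. A node can encode a batch of $b$ packets of status $S$ and assign status $T$ to $x_Tb$ of the coded packets, so that each destination in $S$ is addressed by $b$ of them. The flow in Theorem 4 is of this kind, and every such flow obeys $\mathsf{FS}$. At the level of flow rates, and without processing, replacing duplication by this operation thus enlarges the capacity region by a worst-case factor of $\Theta(\log^2D)$.

## VII. Conclusions

In this paper, we studied how accurately conservation laws on duplication statuses describe the multicast capacity region. On directed networks, imposing every submodular law improves the worst-case error of the per-destination law by at most a logarithmic factor. The fractionally subadditive laws reduce the error to $\Theta(\log^2D)$, for any number of sources and any service chain.

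We have not closed the remaining factor of $\log D$ for submodular laws, or $\sqrt{\log D}$ with one source. Our lower-bound networks have size superpolynomial in $D$, and we do not know whether networks of polynomial size attain the same gaps. The results concern the accuracy of the laws, and do not provide an efficient way to enforce them.
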